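# Mid-gap states and an anomalous Zeno exponent in random quantum master equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lindblad equation whose Hamiltonian and single jump operator are independent $N\times N$ GOE matrices, taking $N\to\infty$ at fixed dissipation strength $\gamma$. We prove that it is gapped for every $\gamma>0$, and that the gap behaves as $\gamma/2$ for small $\gamma$ and as $2/\gamma$ for large $\gamma$, as Can, Oganesyan, Orgad and Gopalakrishnan predicted. Their prediction that the continuous spectrum also begins at order $1/\gamma$ is false: for large $\gamma$ it begins at order $\gamma^{-3/5}$. In front of it lies a ladder of at least $c\gamma^{2/5}$ real mid-gap eigenvalues, located at $-(2n/\gamma)[1+O(n\gamma^{-2/5})]$. For a GOE Hamiltonian and an independent real symmetric jump operator whose density of states vanishes at its edges with exponent $\alpha$, the exponent $3/5$ becomes $(1+\alpha)/(3-\alpha)$ if $0\le\alpha<1$, and $1$ if $\alpha>1$.

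---

Strong dephasing slows a quantum system down. The usual account of this Zeno effect eliminates the coherences, which decay at rates of order $\gamma$, and leaves rates of order $1/\gamma$ for the populations. It presupposes that the dissipator has a gap. When a large system couples to noise through one observable with a dense spectrum, there is no such gap, and arbitrarily slow coherences compete with the populations.

Can, Oganesyan, Orgad and Gopalakrishnan [1] introduced the random-matrix model of this situation. From perturbation theory and numerics they concluded that the generator is gapped at all $\gamma$, and that for $\gamma\gtrsim6$ its slowest mode is an isolated "mid-gap state". Their reduced equation for the populations has eigenvalues $-2n/\gamma$. They placed the edge of the continuum at $-c/\gamma$, which would leave a bounded number of these eigenvalues isolated.

Many ensembles of random Lindbladians have been studied [2–7]. To our knowledge, neither the gap nor the mid-gap states of this model have been established rigorously. The generator is a non-normal matrix of size $N^2$, and its leading-order moments cannot detect individual eigenvalues [3]. The closest precedent for a fractional exponent is Can's rate $\gamma^{-1/3}$ for the form factor with a Ginibre jump operator [3], which reduces to the non-Hermitian Hamiltonian of [8]. Fractional Zeno scaling also occurs for emitters coupled to a lossy band [9].

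Here we prove that the gap and the mid-gap states exist, and show that strong dissipation has two scales, $\gamma^{-1}$ and $\gamma^{-3/5}$. As a result, the number of mid-gap states grows without bound.

*Master equation.*—We consider

$$\partial_t\rho=\mathcal L\rho=-i[H,\rho]-\frac\gamma2[L,[L,\rho]].\tag{1}$$

Throughout, $H$ is drawn from the Gaussian orthogonal ensemble (GOE), with $\mathbb E H_{ab}^2=(1+\delta_{ab})/2N$. The jump operator $L$ is real symmetric and independent of $H$. It satisfies the following condition for some $\alpha\ge0$.

**Condition $(E_\alpha)$.** Almost surely, the eigenvalue distribution of $L$ converges weakly to a fixed measure $\nu$ on a compact interval $J$, and the largest distance of an eigenvalue from $J$ tends to zero. Let $d(x)$ be the distance from $x$ to the nearer endpoint of $J$. The density of $\nu$ lies between two positive multiples of $d(x)^\alpha$, and is asymptotic to $\varrho\,d(x)^\alpha$ at the left endpoint.

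In the model of [1], $L$ is also GOE. Then $\nu(dx)=\pi^{-1}\sqrt{2-x^2}\,dx$, $\alpha=1/2$ and $\varrho=2^{3/4}/\pi$.

List the eigenvalues of $\mathcal L$ as $\lambda_0=0,\lambda_1,\dots$, by decreasing real part and with algebraic multiplicity. Put

$$\Delta=-\operatorname{Re}\lambda_1,\qquad \mathcal N(s)=\#\{n:-\operatorname{Re}\lambda_n\le s\}.$$

We write "whp" for "with probability tending to one as $N\to\infty$, all other parameters being fixed". The positive constants $c,K,\gamma_0$ depend only on $\nu$, and $c,K$ may change from line to line. Constants $c_\gamma,K_\gamma$ may also depend on $\gamma$.

*General properties.*—Give matrices the inner product $\langle X,Y\rangle=N^{-1}\operatorname{Tr}X^\dagger Y$, with norm $\|X\|$. Write $C_MX=[M,X]$ and

$$A=-\mathcal L=S+iC_H,\qquad S=gC_L^2\ge0,\qquad g=\gamma/2 .$$

Both $S$ and $C_H$ are self-adjoint. They annihilate the identity and preserve the traceless matrices. If $AX=(s+i\omega)X$ with $s,\omega$ real and $\|X\|=1$, then

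$$s=g\|C_LX\|^2,\qquad \|(C_H-\omega)X\|^2=\|(S-s)X\|^2\le s\|S\|_{\rm op}.\tag{2}$$

A slow mode must therefore nearly commute with $L$ and nearly be an eigenvector of $C_H$. We show that no traceless matrix can do both.

**Theorem 1.** *Assume $(E_\alpha)$. Whp, $\Delta\ge c\min(\gamma,1/\gamma)$ for all $\gamma>0$ simultaneously.*

*Weak dissipation.*—For small $\gamma$, first-order perturbation theory gives the right decay rate for every mode, even though $\gamma$ far exceeds the level spacing.

**Theorem 2.** *Let $L$ be GOE and $0<\gamma\le1$. Whp, $|\operatorname{Re}\lambda_n+\gamma/2|\le K\gamma^{4/3}$ for all $n\ge1$.*

*Strong dissipation.*—The first main result identifies the slowest modes of the full generator.

**Theorem 3.** *Let $L$ be GOE and $\gamma\ge\gamma_0$. Whp, for all $0\le n\le c\gamma^{2/5}$, the eigenvalue $\lambda_n$ is real and semisimple, and*

$$\Big|\lambda_n+\frac{2n}\gamma\Big|\le Kn^2\gamma^{-7/5}.\tag{3}$$

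*Each of these eigenvalues converges in probability to a constant as $N\to\infty$.*

In particular $\Delta=2/\gamma+O(\gamma^{-7/5})$, and the first $c\gamma^{1/5}$ eigenvalues are simple. The proof keeps only polynomials in $L$ of degree at most of order $\gamma^{2/5}$. All remaining populations are eliminated together with the coherences.

*Edge of the continuum.*—The second main result locates the scale at which the eigenvalue count passes from bounded to extensive.

**Theorem 4.** *Assume $(E_\alpha)$ with $\alpha\ne1$. Put $\theta=(1+\alpha)/(3-\alpha)$ if $\alpha<1$, and $\theta=1$ if $\alpha>1$. For every $\gamma\ge\gamma_0$, whp,*

$$\mathcal N(c\gamma^{-\theta})\le K_\gamma,\qquad \mathcal N(K\gamma^{-\theta})\ge c_\gamma N^2.\tag{4}$$

*If $L$ is GOE, then $\theta=3/5$ and one may take $K=2.7$.*

The exponent has a heuristic explanation. Coherences between eigenvalues of $L$ in a window of width $w$ dephase at a rate of order $\gamma w^2$. If the window holds a fraction $\mu$ of the levels, the restriction of $H$ to it has norm of order $\sqrt\mu$. The decay rate is set by the width at which these two quantities agree. It is smallest at the spectral edge, where $\mu\sim w^{1+\alpha}$, and there it equals $\gamma^{-(1+\alpha)/(3-\alpha)}$. The second-order rate $\gamma^{-1}\int\nu(dy)/(x-y)^2$ takes over only if this integral converges at the edge. For the semicircle it diverges.

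The new scale also governs the decoherence of a typical state.

**Corollary 5.** *Let $L$ be GOE and $\gamma\ge\gamma_0$. Let $P(t)$ be the average of $\operatorname{Tr}\rho(t)^2$ over uniformly distributed pure initial states in $\mathbb C^N$. For each fixed $t\ge0$, whp,*

$$c_\gamma e^{-5.4\,\gamma^{-3/5}t}\le P(t)\le Ke^{-c\gamma^{-3/5}t}.$$

All proofs are in the Supplemental Material.

*Discussion.*—In the GOE model, all decay rates agree to leading order at weak dissipation. At strong dissipation the continuum edge exceeds the gap by a factor of order $\gamma^{2/5}$, and the mid-gap state of [1] is the first of arbitrarily many. The edge window holds about $N\gamma^{-6/5}$ levels. This is of order one for $N=160$ and $\gamma=100$, which may explain why the exponent was not seen numerically in [1].

Several questions remain open. We do not exclude an isolated eigenvalue inside the narrow strip of Theorem 2, so we do not prove that the first mid-gap state appears at a positive critical $\gamma$. We determine the continuum edge only up to constant factors, and Theorem 4 omits the case $\alpha=1$.

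---

# Supplemental Material

The arguments belong to the theory of hypocoercivity [10]. See [11] for Schur complements in that theory and [12] for Lindbladians. Lemma S2 is a frequency-uniform quantum expander inequality (compare [13]), used in the manner of the Hautus test of control theory.

## I. Commutators and the gap

### A. Conventions and quoted results

Except in the proof of Theorem 2, we condition on $L$ and rotate it to $\operatorname{diag}(\kappa_a)$. This leaves the law of $H$ unchanged. Eigenvalues outside $J$ form a vanishing fraction and lie within $o(1)$ of $J$. Whenever $J$ is partitioned, they are assigned to the outermost intervals. We write $X^{\rm off}$ for the off-diagonal part of $X$, and $Q^\perp=1-Q$ for a projection $Q$.

We use the following results.

**(F1)** [14] The GOE satisfies $(E_{1/2})$, and its operator norm has bounded moments. Normalized traces of words in $H,L$ converge in probability to those of a free pair.

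**(F2)** [15] Let $Y$ be an $n_1\times n_2$ matrix of independent standard real Gaussians. For deterministic $W$,
$$\mathbb E\|YW\|_{\rm op}\le\sqrt{n_1}\|W\|_{\rm op}+(\operatorname{Tr}W^TW)^{1/2}.$$
If $n_1\le n_2$, all singular values of $Y$ are within $\sqrt{n_1}+t$ of $\sqrt{n_2}$, with probability at least $1-2e^{-t^2/2}$.

**(F3)** The Gaussian Poincaré inequality: a locally Lipschitz function $\Psi$ of an $n\times n$ GOE matrix has variance at most $n^{-1}\mathbb E|\operatorname{grad}\Psi|^2$. The gradient refers to the unnormalized Hilbert–Schmidt norm.

**(F4)** [16] Let $Y_i$ be independent $\ell\times\ell$ matrices of independent complex Gaussians with variance $1/\ell$, and let $a_i$ be $d\times d$ matrices. Then
$$\mathbb E\Big\|\sum_i Y_i\otimes a_i\Big\|_{\rm op}\le K\Big(1+\sqrt{\tfrac{1+\log d}{\ell}}\Big)\max\Big(\Big\|\sum_i a_i^\dagger a_i\Big\|_{\rm op},\Big\|\sum_i a_ia_i^\dagger\Big\|_{\rm op}\Big)^{1/2}.$$

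**(F5)** [17] If $\operatorname{Re}\langle X,TX\rangle\ge0$ and $\|(T-i\omega)X\|\ge\psi\|X\|$ for all $X$ and all real $\omega$, then $\|e^{-tT}\|_{\rm op}\le e^{\pi/2-\psi t}$ for $t\ge0$.

### B. Commutators with a GOE matrix

Let $G$ be an $n\times n$ GOE matrix. Let $D$ be a deterministic real diagonal matrix whose operator norm stays bounded as $n\to\infty$. Fix $\delta,p>0$, and suppose that every spectral projection $P_i=1_{[i\delta,(i+1)\delta)}(D)$ has rank at most $pn$. Define the band projections

$$Q_jX=\sum_{|i-i'-j|\le1}P_iXP_{i'},\qquad j\in\mathbb Z.$$

If $j$ is an integer nearest to $\omega/\delta$, then $|D_{aa}-D_{bb}-\omega|\ge\delta/2$ outside the band. Hence

$$\|Q_j^\perp X\|\le2\delta^{-1}\|(C_D-\omega)X\|.\tag{S1}$$

Let $\Pi_0$ be the projection onto traceless matrices.

**Lemma S1.** *There is an absolute constant $K$ such that whp, for all $j$,*
$$\|Q_jC_GQ_j\|_{\rm op}\le K\sqrt p,\qquad\|Q_j(C_G^2-\Pi_0)Q_j\|_{\rm op}\le K\sqrt p .$$

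*Proof.* We may assume $p\le1/10$. Only boundedly many $P_i$ and $Q_j$ are nonzero, so fix $Q=Q_j$. Write $QX=\sum_iP_iXR_i$, where the $R_i$ are coordinate projections with $\sum_iR_i\le3$.

After compression by $Q$, left multiplication by a matrix acts on each column through a principal submatrix. The same holds for right multiplication and rows. Boundedly many index sets $T$ occur, each with $|T|\le3pn$. By (F2), whp $\|G_{TT}\|_{\rm op}\le K\sqrt p$, and
$$(G^2)_{TT}=G_{TT}^2+G_{TT^c}G_{T^cT}$$
is within $K\sqrt p$ of $1/2$. This proves the first bound. It also handles the first two terms of $C_G^2X=G^2X+XG^2-2GXG$.

Put $\Phi_{G,G'}X=GXG'$. We have $\mathbb E\Phi_{G,G}X=\frac12(X-\Pi_0X)+X^T/2n$. It therefore remains to bound
$$\Psi=\|Q(\Phi_{G,G}-\mathbb E\Phi_{G,G})Q\|_{\rm op}.$$
Its gradient is at most $2\|G\|_{\rm op}$, so by (F3) it suffices to show $\mathbb E\Psi\le K\sqrt p$.

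Let $G'$ be an independent copy of $G$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent GOE matrices, and
$$\Phi_{G,G}-\Phi_{G',G'}=\Phi_{G_+,G_-}+\Phi_{G_-,G_+}.$$
Jensen's inequality gives $\mathbb E\Psi\le2\mathbb E\|Q\Phi_{G,G'}Q\|_{\rm op}$. Next write $G=(Y+\bar Y+Y^T+Y^\dagger)/\sqrt8$, where $Y$ has independent complex Gaussian entries of variance $1/n$. The four summands have the same law, so it suffices to bound $\mathbb E\|Q\Phi_{Y,G'}Q\|_{\rm op}$.

Pad each block $P_iYP_{i'}$ with independent Gaussians to size $\ell\times\ell$, where $\ell=\lceil pn\rceil$. Then $Q\Phi_{Y,G'}Q$ is a compression of
$$\sqrt{\ell/n}\sum_{i,i'}Y_{ii'}\otimes a_{ii'},\qquad a_{ii'}=|i\rangle\langle i'|\otimes R_iG'R_{i'},$$
with $Y_{ii'}$ as in (F4). Since $\sum_iR_i\le3$, both $\sum a^\dagger a$ and $\sum aa^\dagger$ have norm at most $3\|G'\|_{\rm op}^2$. The coefficients have dimension $O(n)$. Applying (F4) conditionally on $G'$ finishes the proof. ∎

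**Lemma S2.** *There are absolute constants $p_0,K$ such that, if $p=p_0$, the following holds whp. For every $X$ and every real $\omega$ there is $t\in\mathbb C$, with $t=0$ if $|\omega|>6$, such that*
$$\|X-t\mathbb 1\|\le K\big(\|(C_G-\omega)X\|+\delta^{-1}\|C_DX\|\big).$$

*Proof.* Whp $\|C_G\|_{\rm op}\le3$, which settles the case $|\omega|>6$. Otherwise subtract the scalar part of $X$. This does not increase the right side, so we may assume that $X$ is traceless.

Take $Q=Q_0$. Then $QX$ is traceless too. For small $p_0$, Lemma S1 gives
$$\|Q^\perp C_GQX\|^2=\|C_GQX\|^2-\|QC_GQX\|^2\ge\tfrac14\|QX\|^2 .$$
On the other hand,
$$\|Q^\perp C_GQX\|=\|Q^\perp(C_G-\omega)QX\|\le\|(C_G-\omega)X\|+9\|Q^\perp X\|.$$
Finally, bound $\|Q^\perp X\|$ by (S1) at frequency zero. ∎

### C. The gap and the small $\gamma$ limit

Let $X$ be a normalized traceless eigenvector of $A$, with eigenvalue $s+i\omega$.

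*Proof of Theorem 1.* Apply Lemma S2 with $G=H$, $D=L$ and a sufficiently small $\delta$ depending on $\nu$. Since $\|X-t\mathbb 1\|\ge1$ and $\|S\|_{\rm op}\le Kg$, Eq. (2) gives $1\le K(\sqrt{gs}+\sqrt{s/g})$. The event of Lemma S2 does not depend on $\gamma$. ∎

*Proof of Theorem 2.* Condition on $H$ and diagonalize it. Apply Lemma S1 with $G=L$, $D=H$ and $p=\delta=\gamma^{2/3}$. By (2), $\|(C_H-\omega)X\|\le K\gamma$. Thus (S1) gives $\|Q_j^\perp X\|\le K\gamma^{1/3}$ for a suitable $j$, and
$$|s/g-1|=|\langle X,(C_L^2-\Pi_0)X\rangle|\le K\gamma^{1/3}.\qquad∎$$

## II. The large $\gamma$ limit

### A. Slow modes are close to functions of $L$

Assume $(E_\alpha)$ with $\alpha<1$. Choose a width $0<w\le|J|/4$, set $\epsilon=gw^2$, and suppose that

$$\epsilon^2\le w^{1+\alpha}.\tag{S2}$$

All constants below are independent of $g$ and $w$. Put $\mu(x)=w(d(x)+w)^\alpha$. Using $d(y)^\alpha\le d(x)^\alpha+|x-y|^\alpha$ and $\alpha<1$, we get

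$$\int\frac{\nu(dy)}{1+(x-y)^2/w^2}\le K\mu(x),\qquad\mu(x)\ge\epsilon^2.\tag{S3}$$

Define
$$\|X\|_\pm^2=\langle X,(S+\epsilon)^{\pm1}X\rangle,\qquad \mathcal Q_\omega(X)=\langle X,SX\rangle+\|(C_H-\omega)X\|_-^2 .$$

**Proposition S3.** *There is a finite-dimensional space $\mathcal V$ of step functions on $J$, independent of $N$, such that the following holds whp. For every $X$ and every real $\omega$ there is $f\in\mathcal V$ with*
$$\|X-f(L)\|_+^2\le K\mathcal Q_\omega(X),\qquad \omega^2\le K\mu(x)\ \text{ wherever }f(x)\neq0 .$$

*Proof.* Let $x_0$ be the left endpoint of $J$, and let $q$ be an integer to be chosen. For each $0\le\ell<q$, partition $J$ at the points
$$x_0+jw+\ell w/2q,\qquad 1\le j\le\lfloor|J|/w\rfloor-1.$$
All intervals have length between $w/2$ and $2w$. Let $\mathcal V$ consist of the step functions of the common refinement.

Two eigenvalues closer than $w/2q$ are separated by at most one of the $q$ partitions. By averaging, for each $X$ one of the partitions satisfies

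$$\Sigma:=\frac1N\sum_{a,b\ \rm separated}\Big(1+\frac{(\kappa_a-\kappa_b)^2}{w^2}\Big)|X_{ab}|^2\le\frac2q\|X^{\rm off}\|^2+\frac{5q^2}\epsilon\langle X,SX\rangle.\tag{S4}$$

The probabilistic estimates that follow hold whp for all intervals of all $q$ partitions, so this choice may depend on $X$.

Fix an interval $I$ and a point $x\in I$. Write $P=1_I(L)$, $X_I=PXP$ and $H_I=PHP$. The mass $\nu(I)$ is comparable to $\mu(x)$, and the density on $I$ is at most $K\nu(I)/w$. If $n$ is the rank of $P$, then $\sqrt{N/n}\,H_I$ is an $n\times n$ GOE matrix. Lemma S2 therefore applies with $\delta$ a small constant multiple of $w$. It gives a scalar $t_I$, which vanishes unless $\omega^2\le K\mu(x)$, such that

$$\|X_I-t_IP\|^2\le\frac K{\mu(x)}\big\|[H_I,X_I]-\omega X_I\big\|^2+\frac K\epsilon\langle X_I,SX_I\rangle.\tag{S5}$$

To estimate the first term, use
$$[H_I,X_I]-\omega X_I=PYP-PHP^\perp XP+PXP^\perp HP,\qquad Y=(C_H-\omega)X .$$
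On this block $S+\epsilon\le6\epsilon$, so (S3) gives $\mu(x)^{-1}\|PYP\|^2\le6\epsilon^{-1}\|PYP\|_-^2$.

For the other two summands, let $W=(1+(L-x)^2/w^2)^{1/2}$. By (F2), (F3) and (S3), whp $\|PHP^\perp W^{-1}\|_{\rm op}^2\le K\mu(x)$. Hence
$$\mu(x)^{-1}\|PHP^\perp XP\|^2\le K\|WP^\perp XP\|^2 .$$
The right sides sum over $I$ to at most $K\Sigma$. The summand $PXP^\perp HP$ is treated in the same way.

Let $f=t_I$ on $I$. Summing (S5) and adding the entries outside the diagonal blocks yields
$$\|X-f(L)\|^2\le K\epsilon^{-1}\mathcal Q_\omega(X)+K\Sigma,$$
with $K$ independent of $q$. Choose $q\ge4K$. Since $\|X^{\rm off}\|\le\|X-f(L)\|$, the first term of (S4) is absorbed on the left. The claim follows because $Sf(L)=0$. ∎

### B. Regularized dynamics of the populations

For the rest of Section II, $L$ is GOE. Take an integer $2\le m\le g^{2/5}$ and set

$$\epsilon=m/g,\qquad w=\sqrt m/g,\qquad h_*=g^{-1/3}m^{-1/6}.$$

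Then (S2) holds, and

$$gh_*^3=w/\epsilon,\qquad h_*^2\ge w,\qquad mh_*=(mg^{-2/5})^{5/6}\le1.\tag{S6}$$

Constants remain independent of $m$. A subscript $\nu$ refers to $L^2(\nu)$, and double integrals are against $\nu\otimes\nu$.

The Chebyshev polynomials $v_n(x)=U_n(x/\sqrt2)$, which appear as population modes in [1], form an orthonormal basis of $L^2(\nu)$. Define $\hat n$ by $\hat nv_n=nv_n$. For $0<h\le1/2$ and $r=1-h$, their Poisson kernel is
$$\sum_n r^nv_n(x)v_n(y)=\frac{1-r^2}{2r^2(x-y)^2+h^2[h^2+2r(2-xy)]}.$$
This classical kernel is also that of the free Ornstein–Uhlenbeck semigroup [18]. We use it to regularize the singular hopping rate $1/[g(x-y)^2]$. Set
$$\eta(x,y)=\frac{gh^2}{2r^2}\big[h^2+2r(2-xy)\big],\qquad k(x,y)=\frac1{g(x-y)^2+\eta(x,y)}.$$

Write $\nabla f(x,y)=f(y)-f(x)$ and $\Lambda f(x)=-\int k(x,y)\nabla f(x,y)\,\nu(dy)$. The Poisson formula gives

$$\Lambda=\frac{2r^2}{1+r}\,\frac{1-r^{\hat n}}{gh},\qquad\langle f,\Lambda f\rangle_\nu=\frac12\iint k|\nabla f|^2 .\tag{S7}$$

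Letting $h\to0$ shows that, for polynomials $f$,

$$\frac12\iint\frac{|\nabla f|^2}{(x-y)^2}=\langle f,\hat nf\rangle_\nu.\tag{S8}$$

From $2r^2/(1+r)\ge1-2h$ and $n\ge(1-r^n)/h\ge n-hn^2/2$, we get $0\le\hat n/g-\Lambda\le3h\hat n^2/g$. Subtracting (S7) from $g^{-1}$ times (S8) therefore gives

$$\frac12\iint\frac{\eta k}{g(x-y)^2}|\nabla f|^2\le\frac{3h}g\|\hat nf\|_\nu^2 .\tag{S9}$$

Also $2-xy\ge c(d(x)+d(y))$, so $\eta\ge cgh^3\sqrt{h^2+d(x)}$. By (S6) and symmetry,

$$\eta(x,y)\ge c\,\frac{\mu(x)+\mu(y)}\epsilon\ge c\epsilon\qquad\text{for }h_*\le h\le\tfrac12 .\tag{S10}$$

Let $\eta$ act on matrices by multiplying the $(a,b)$ entry by $\eta(\kappa_a,\kappa_b)$. Attach to $f$ the coherences

$$u_f=(S+\eta)^{-1}C_Hf(L),\qquad (u_f)_{ab}=(k\nabla f)(\kappa_a,\kappa_b)\,H_{ab}.$$

This matrix is antisymmetric, and in particular has zero diagonal.

If $\psi$ is bounded, and continuous off finitely many lines, a mean and variance computation gives

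$$\frac1N\sum_{a,b}\psi(\kappa_a,\kappa_b)H_{ab}^2\longrightarrow\frac12\iint\psi\quad\text{in probability}.\tag{S11}$$

Below, $f$ ranges over a fixed finite-dimensional space of polynomials or step functions. By polarization, convergence of a quadratic form on such a space is uniform, with error $o(1)\|f\|_\nu^2$. We may therefore choose $f$ after seeing $H$.

**Lemma S4.** *For $h_*\le h\le1/2$, uniformly on such a space,*
$$\|C_Hu_f-(\Lambda f)(L)\|_-^2\le K\iint\eta k^2|\nabla f|^2+o(1)\|f\|_\nu^2 ,$$
*where $o(1)$ tends to zero in probability.*

*Proof.* Write $u=u_f$ and $\phi=k\nabla f$. Antisymmetry gives $C_Hu=Hu+(Hu)^T$. Its diagonal entry $2\sum_jH_{aj}^2\phi(\kappa_j,\kappa_a)$ has mean $\Lambda f(\kappa_a)+o(1)$ and variance $O(1/N)$. So the diagonal contributes $o(1)$.

For $a\ne b$, Wick's formula gives
$$\mathbb E|(Hu)_{ab}|^2=\frac1{4N^2}\Big(\sum_j|\phi(\kappa_j,\kappa_b)|^2+O(1)\Big).$$
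Consequently $\Psi=\|(Hu)^{\rm off}\|_-$ satisfies
$$\mathbb E\Psi^2\longrightarrow\frac14\iint|\phi(x,y)|^2\Big[\int\frac{\nu(dt)}{g(t-y)^2+\epsilon}\Big].$$
By (S3) and (S10), the bracket is at most $K\mu(y)/\epsilon\le K\eta(x,y)$.

Finally, $\|u\|_{\rm op}\le\sqrt N\|\phi\|_\infty\|H\|_{\rm op}$. Hence $|\operatorname{grad}\Psi|\le2\epsilon^{-1/2}\|\phi\|_\infty\|H\|_{\rm op}$. By (F3), $\Psi^2$ converges in probability to the displayed limit. ∎

### C. The spectrum of the fast block

Let $\mathcal P=\{f(L):\deg f\le m\}$, let $\Pi$ be the orthogonal projection onto it, and let $F=\Pi^\perp A\Pi^\perp$ act on $\mathcal P^\perp$. Note that $S\Pi=\Pi S=0$ and $\Pi C_H\Pi=0$.

By (S8), (S11) and entrywise Cauchy–Schwarz, whp
$$|\langle C_Hf(L),X\rangle|\le\sqrt{2\epsilon}\,\|f(L)\|\,\|S^{1/2}X\|$$
for all $X$ and all $f$ of degree at most $m$. Thus

$$\|C_Hf(L)\|_-\le\sqrt{2\epsilon}\,\|f(L)\|,\qquad\|\Pi C_HX\|_-\le\sqrt2\,\|S^{1/2}X\|.\tag{S12}$$

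**Proposition S5.** *There are absolute constants $0<c_0\le1$ and $K$ such that whp*
$$\|X\|_+\le K\|(F-z)X\|_-\qquad\text{for all }X\perp\mathcal P,\ \operatorname{Re}z\le c_0\epsilon .$$

*Proof.* We first show that

$$\|X\|_+^2\le K\mathcal Q_\omega(X)\qquad(X\perp\mathcal P,\ \omega\in\mathbb R).\tag{S13}$$

Take $f$ from Proposition S3. Put $X'=X-f(L)$, $h=1/m$, $u=u_f$ and $\mathcal E=\langle f,\Lambda f\rangle_\nu$. Since $u\perp f(L)$,
$$\langle u,C_Hf(L)\rangle=\langle u,(C_H-\omega)X\rangle-\langle(C_H-\omega)u,X'\rangle .$$
The left side equals $\langle u,(S+\eta)u\rangle=\mathcal E+o(1)\|f\|_\nu^2$. The right side is at most
$$K\mathcal Q_\omega(X)^{1/2}\big(\|u\|_++\|C_Hu\|_-+|\omega|\,\|u\|_-\big).$$

The square of each term in parentheses is at most $K\mathcal E+o(1)\|f\|_\nu^2$:

- For the first, use $\epsilon\le K\eta$.
- For the second, use Lemma S4 and $\eta k\le1$. Moreover $0\le\Lambda\le\epsilon$, so $\epsilon^{-1}\|\Lambda f\|_\nu^2\le\mathcal E$.
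- For the third, Proposition S3 and (S10) give $\omega^2/\epsilon\le K\eta$ wherever $\nabla f\ne0$.

It follows that $\mathcal E\le K\mathcal Q_\omega(X)+o(1)\|f\|_\nu^2$.

Let $f_0$ be the projection of $f$ in $L^2(\nu)$ onto polynomials of degree at most $m$. By (S7), $\mathcal E\ge c\epsilon\|f-f_0\|_\nu^2$. Since $X\perp f_0(L)$,
$$\epsilon\|X\|^2\le2\epsilon\|X'\|^2+2\epsilon\|(f-f_0)(L)\|^2\le K\mathcal Q_\omega(X)+o(1)\|f\|_\nu^2 .$$
For large $N$ we have $\|f\|_\nu\le2(\|X\|+\|X'\|)$, so the last term can be absorbed. This proves (S13).

Now let $Y=(F-i\omega)X$. Taking the real part of $\langle X,Y\rangle$ gives $\langle X,SX\rangle\le\|X\|_+\|Y\|_-$. Also
$$i(C_H-\omega)X=Y-SX+i\Pi C_HX,$$
so (S12) gives $\|(C_H-\omega)X\|_-\le\|Y\|_-+3\|S^{1/2}X\|$. Inserting both bounds in (S13) yields
$$\|X\|_+^2\le K(\|X\|_+\|Y\|_-+\|Y\|_-^2).$$
This proves the proposition for imaginary $z$.

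Since $\|X\|_-\le\epsilon^{-1}\|X\|_+$, the bound extends to $|\operatorname{Re}z|\le c_0\epsilon$ for small $c_0$. For $\operatorname{Re}z\le-c_0\epsilon$ it follows from $\operatorname{Re}\langle X,(F-z)X\rangle\ge c_0\|X\|_+^2$. ∎

### D. The spectrum of the slow block

*Proof of Theorem 3.* Take $m=\lfloor\tau g^{2/5}\rfloor$ and $h=h_*$. The small absolute constant $\tau$ is fixed below, and $\gamma_0$ is then chosen so that $m\ge2$. By (S6), $mh\le\tau^{5/6}$.

For $\operatorname{Re}z\le c_0\epsilon$, Schur's formula gives

$$\det(A-z)=\det(F-z)\det(M(z)-z),\qquad M(z)=\Pi C_H(F-z)^{-1}C_H\Pi .\tag{S14}$$

The first factor does not vanish. By (S12) and Proposition S5, $\|M(z)\|_{\rm op}\le K_1\epsilon$ for an absolute constant $K_1\ge1$. Thus all eigenvalues of $A$ in this half-plane satisfy $|z|\le K_1\epsilon$.

*Approximation of $M$.* Suppose also that $|z|\le2K_1\epsilon$. For polynomials $f_1,f_2$ of degree at most $m$, write $u_j=u_{f_j}$. Then
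$$(F-z)^\dagger u_1=C_Hf_1(L)+Z_1,\qquad Z_1=-(\eta+\bar z)u_1-i\Pi^\perp C_Hu_1,$$
$$(F-z)u_2=C_Hf_2(L)+Z_2,\qquad Z_2=-(\eta+z)u_2+i\Pi^\perp C_Hu_2 .$$
The matrix $C_Hu_2$ is symmetric and $u_1$ is antisymmetric, so they are orthogonal. We obtain the exact identity

$$\langle f_1(L),M(z)f_2(L)\rangle=\langle C_Hf_1(L),u_2\rangle+\langle u_1,(\eta+z)u_2\rangle+\langle Z_1,(F-z)^{-1}Z_2\rangle.\tag{S15}$$

The first term converges to $\langle f_1,\Lambda f_2\rangle_\nu$. For the other two, we claim that whp
$$\langle u_j,(\eta+|z|)u_j\rangle+\|Z_j\|_-^2\le\frac{Kh}g\|\hat nf_j\|_\nu^2 .$$
Indeed, $|z|\le K\epsilon\le K\eta$. Both $\eta k^2$ and $\eta^2k^2/(g(x-y)^2+\epsilon)$ are at most $\eta k/[g(x-y)^2]$. The projection $\Pi^\perp$ contracts $\|\cdot\|_-$ and annihilates $(\Lambda f_j)(L)$. The claim now follows from (S9), (S11) and Lemma S4. The $o(1)$ errors are absorbed because adding a constant to $f_j$ changes none of these quantities.

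Using Proposition S5 on the last term of (S15), we conclude that

$$\Big|\langle f_1(L),M(z)f_2(L)\rangle-\frac1g\langle f_1,\hat nf_2\rangle_\nu\Big|\le\frac{Kh}g\|\hat nf_1\|_\nu\|\hat nf_2\|_\nu .\tag{S16}$$

In particular, $M(z)$ is within $K\tau^{5/6}\epsilon$ of an operator that does not depend on $z$. For small $\tau$, Cauchy's estimate gives

$$\|M'(z)\|_{\rm op}\le\tfrac12\quad\text{on }\ \Omega=\{|z|\le K_1\epsilon,\ \operatorname{Re}z\le c_0\epsilon/2\}.\tag{S17}$$

*The eigenvalues are real.* Transposition fixes $\mathcal P$ pointwise, commutes with $S$ and anticommutes with $C_H$. Hence $M(\bar z)=M(z)^\dagger$. Suppose that $M(z)X=zX$ with $z\in\Omega$ and $\|X\|=1$. Then
$$|\operatorname{Im}z|=\big|\operatorname{Im}\langle X,(M(z)-M(\operatorname{Re}z))X\rangle\big|\le\tfrac12|\operatorname{Im}z|,$$
so $z$ is real.

*Location and multiplicity.* For $s\in[0,c_0\epsilon/2]$, let $e_0(s)\le\dots\le e_m(s)$ be the eigenvalues of the self-adjoint operator $M(s)$. They are $\frac12$-Lipschitz by (S17). For small $\tau$, the sequences $n\pm Khn^2$ increase on $0\le n\le m$. Since $\|f(L)\|=(1+o(1))\|f\|_\nu$, the min–max principle and (S16) give

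$$|e_n(s)-n/g|\le Khn^2/g\le n/g .\tag{S18}$$

Each equation $e_n(s)=s$ has at most one solution $s_n$ in this interval, and it has one when $n\le c_0m/4$. The solutions are nondecreasing in $n$.

In the product $\det(M(s)-s)=\prod_n(e_n(s)-s)$, a factor vanishing at $s_n$ has modulus between $\frac12|s-s_n|$ and $\frac32|s-s_n|$. So the order of each zero equals $\dim\ker(M(s_n)-s_n)$, which is $\dim\ker(A-s_n)$. By (S14), the $s_n$ are semisimple and list, with multiplicity, all eigenvalues of $A$ with real part at most $c_0\epsilon/2$.

Therefore $\lambda_n=-s_n$ for $n\le c_0m/4$. With $\tau$ now fixed, $h\le Kg^{-2/5}$, and (S18) gives (3).

*Convergence.* Express $M(z)$ in the basis obtained by orthonormalizing $\mathbb 1,L,\dots,L^m$. For large negative $z$, expand $(F-z)^{-1}$ in its Neumann series. Each coefficient of $M$ is then a continuous function of finitely many normalized traces of words in $H,L$, and converges to a constant by (F1).

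The bound $\|M(z)\|_{\rm op}\le K_1\epsilon$ and Vitali's theorem, applied along almost surely convergent subsequences, extend the convergence to compact subsets of $\operatorname{Re}z<c_0\epsilon$. Thus the contractions $e_n$ converge uniformly to deterministic limits, and so their fixed points converge. ∎

## III. The edge of the continuum

### A. Boundedly many eigenvalues before the edge

We prove the first bound in (4). For $\alpha>1$ it follows from Theorem 1. For $\alpha<1$, take $w=g^{-2/(3-\alpha)}$. Then $\epsilon=g^{-\theta}$, and (S2) holds with equality.

Let $\Pi_{\mathcal V}$ project onto $\{f(L):f\in\mathcal V\}$, and put $\tilde A=A+\epsilon\Pi_{\mathcal V}$. If $Y=(\tilde A-i\omega)X$, then
$$\langle X,SX\rangle+\epsilon\|\Pi_{\mathcal V}X\|^2\le\|X\|\|Y\|,\qquad i(C_H-\omega)X=Y-SX-\epsilon\Pi_{\mathcal V}X .$$
Proposition S3 gives $\epsilon\|\Pi_{\mathcal V}^\perp X\|^2\le K\mathcal Q_\omega(X)$. Together these imply $\epsilon\|X\|^2\le K(\|X\|\|Y\|+\|Y\|^2/\epsilon)$. Hence, for some $c_1>0$,

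$$\|(\tilde A-i\omega)X\|\ge c_1\epsilon\|X\|\qquad\text{for all }X\text{ and all real }\omega.\tag{S19}$$

Since $\operatorname{Re}\langle X,\tilde AX\rangle\ge0$, it follows that $\|(\tilde A-z)^{-1}\|_{\rm op}\le K/\epsilon$ for $\operatorname{Re}z\le c_1\epsilon/2$. On this half-plane the function
$$\frac{\det(A-z)}{\det(\tilde A-z)}=\det\big(1-\epsilon\Pi_{\mathcal V}(\tilde A-z)^{-1}\Pi_{\mathcal V}\big)$$
is analytic, with modulus at most $K^{\dim\mathcal V}$. At $z=-2\epsilon$ its modulus is at least $2^{-\dim\mathcal V}$.

The eigenvalues of $A$ with real part at most $c_1\epsilon/4$ lie in the fixed compact rectangle $[0,c_1\epsilon/4]+i[-3,3]$. Map the half-plane conformally to a disc. Jensen's formula then bounds their number independently of $N$. ∎

### B. Extensively many eigenvalues beyond the edge

We prove the second bound in (4). Adding a scalar to $L$ does not change $\mathcal L$, so we may translate $J$ as convenient. With $B=iH+gL^2$,
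$$\mathcal LX=-BX-XB^\dagger+\gamma LXL .$$

Expand $e^{t\mathcal L}$ in a Dyson series in the last term. Every term is a positive integral of maps $X\mapsto VXV^\dagger$, and such a map has trace $|\operatorname{Tr}V|^2\ge0$. Keeping only the zeroth term gives

$$\big|N^{-1}\operatorname{Tr}e^{-tB}\big|^2\le N^{-2}\operatorname{Tr}e^{t\mathcal L}\le N^{-2}\mathcal N(s)+e^{-st}.\tag{S20}$$

For Ginibre jump operators, the analogue of the first inequality is an asymptotic equality [3].

By (F1), $N^{-1}\operatorname{Tr}e^{-tB}$ has a deterministic limit $\varphi(t)$. If $|\varphi(t)|^2>e^{-st}$ for a single $t$, then (S20) gives $\mathcal N(s)\ge c_\gamma N^2$ whp.

Suppose instead that $|\varphi(t)|\le e^{-st/2}$ for all $t\ge0$. Then
$$\mathcal G(z)=\int_0^\infty e^{tz}\varphi(t)\,dt$$
is analytic for $\operatorname{Re}z<s/2$. For large negative $z$ it equals $\lim N^{-1}\operatorname{Tr}(B-z)^{-1}$. The only nonzero limiting free cumulant of $iH$ is the second, which equals $-1/2$. Additivity of free cumulants gives, in the same region,
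$$\mathcal G(z)=\int\frac{\nu(dx)}{gx^2-z+\mathcal G(z)/2}.$$
Thus $\sigma(z)=\mathcal G(z)/2-z$ is the inverse near infinity of
$$\zeta(v)=\int\frac{\nu(dx)}{\gamma x^2+2v}-v .$$

By analytic continuation,

$$\sigma(\zeta(v))=v\tag{S21}$$

near any path in the domain of $\zeta$ that starts at large positive $v$ and keeps $\operatorname{Re}\zeta<s/2$. In particular, $\zeta'$ cannot vanish on such a path. We contradict (S21) when $s=K\gamma^{-\theta}$ with $K$ large enough.

*The case $\alpha<1$.* Place the left endpoint of $J$ at $0$. Put $\beta=(1-\alpha)/2$ and define $E>0$ by
$$E^{1+\beta}=\frac{\pi\varrho}{2^{1+\beta}\cos(\pi\alpha/2)}\,\gamma^{-(1+\alpha)/2}.$$
Then $E$ is a constant multiple of $\gamma^{-\theta}$. Rescale $x$ by $\sqrt{E/\gamma}$ and use $\int_0^\infty y^\alpha(1+y^2)^{-1}dy=\pi/[2\cos(\pi\alpha/2)]$. Dominated convergence gives
$$E^{-1}\zeta(Ev)\longrightarrow v^{-\beta}-v\qquad(\gamma\to\infty),$$
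locally uniformly on $\mathbb C\setminus(-\infty,0]$.

The limit has a critical point at $v_*=r_*e^{i\pi/(1+\beta)}$, where $r_*=\beta^{1/(1+\beta)}$. On the arc $v=r_*e^{i\vartheta}$, $0\le\vartheta\le\pi/(1+\beta)$, its real part is
$$r_*(\beta^{-1}\cos\beta\vartheta-\cos\vartheta).$$
This has derivative $r_*(\sin\vartheta-\sin\beta\vartheta)\ge0$, so its maximum is attained at $v_*$ and equals
$$\chi=r_*(1+\beta^{-1})\cos\frac{\pi\beta}{1+\beta}.$$

By Hurwitz's theorem, $\zeta$ has a critical point at $E(v_*+o(1))$ as $\gamma\to\infty$. Reach it by descending the positive axis to $Er_*$, following the arc, and adding a short segment. Since $\zeta$ is decreasing on the positive axis, $\operatorname{Re}\zeta\le(\chi+o(1))E$ along the whole path. For large $\gamma$, this contradicts (S21) whenever $s/E$ is a constant larger than $2\chi$.

For the GOE, $\beta=1/4$ and $E=\gamma^{-3/5}$, and
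$$2\chi=10\cdot4^{-4/5}\cos(\pi/5)=2.668\ldots<2.7 .$$

*The case $\alpha>1$.* Place the left endpoint of $J$ at $x_0=1/\gamma$, and put $v_0=-gx_0^2$. The function $\zeta$ is analytic off $(-\infty,v_0]$ and decreasing on $(v_0,\infty)$. Because $\int(x-x_0)^{-2}\nu(dx)<\infty$,
$$\zeta(v_0+)=\frac1\gamma\int\frac{\nu(dx)}{x^2-x_0^2}+gx_0^2\le\frac K\gamma,$$
and $\zeta'(v_0+)$ is finite and nonzero.

Suppose $s/2>\zeta(v_0+)$. Then $\sigma$ is analytic at $\zeta(v_0+)$, and its derivative there is nonzero by (S21). Its local inverse continues $\zeta$ analytically to a neighborhood of $v_0$. By Stieltjes inversion, $\nu$ has no mass near $x_0$, which contradicts $(E_\alpha)$. This completes the proof of Theorem 4. ∎

### C. Decay of the purity

*Proof of Corollary 5.* Write $\|\cdot\|_{\rm HS}$ for the unnormalized Hilbert–Schmidt norm of a superoperator. The second moment of a uniform pure state, together with $e^{t\mathcal L}\mathbb 1=\mathbb 1$, gives
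$$P(t)=\frac{\|e^{t\mathcal L}\|_{\rm HS}^2+N}{N(N+1)}.$$
Schur's inequality $\|e^{t\mathcal L}\|_{\rm HS}^2\ge\sum_ne^{2t\operatorname{Re}\lambda_n}$ and Theorem 4 give the lower bound.

For the upper bound, (S19) and (F5) give $\|e^{-t\tilde A}\|_{\rm HS}\le Ne^{\pi/2-c_1\epsilon t}$, with $\epsilon=g^{-3/5}$. Both $e^{-tA}$ and $e^{-t\tilde A}$ are contractions, so Duhamel's formula gives
$$\|e^{-tA}-e^{-t\tilde A}\|_{\rm HS}\le t\epsilon\sqrt{\dim\mathcal V}=o(N).\qquad∎$$
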